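# Exact Mixed-Integer Conic Programs for Sparse Principal Component Analysis with Non-Oblivious Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse PCA with non-oblivious adversarial perturbations asks for a sparse direction whose variance stays largest after an adversary perturbs the samples. For sample-wise and feature-wise perturbations, He, Wang and Yang (2024) gave mixed-integer second-order cone programs that overestimate the optimum by at most $\operatorname{tr}(\widehat\Sigma)/(4N^2)$, using $d$ special ordered sets of size $2N+1$. We remove this gap. For all rational data, both problems have exact mixed-integer second-order cone reformulations of polynomial size. With $n$ samples, $d$ features and sparsity $k$, the number of binary variables can be reduced to $O(k\log(nd))$. For arbitrary real data, we give exact mixed-integer semidefinite reformulations that involve no discretization. In the spiked Wishart model, we also determine up to absolute constants how much feature-wise perturbation the population solution tolerates, and we extend the recovery guarantee to finitely many corrupted samples.

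## 1 Introduction

Let the rows of $X\in\mathbb R^{n\times d}$ be samples, let $\rho>0$, and let $\mathcal V_k$ be the set of unit vectors with at most $k$ nonzero entries. The problem *sparse PCA with non-oblivious adversarial perturbations* (sparse PCA-NOAP), introduced by He, Wang and Yang (2024), is

$$
\mathtt{opt}:=\max_{v\in\mathcal V_k}f(v),\qquad f(v):=\min_{\|E\|\le\rho}\ \frac1n\|(X+E)v\|_2^2. \tag{1}
$$

We call a maximizer a *robust component*. The perturbation is *sample-wise* if $\|E\|=\|E\|_{2\to\infty}$ is the largest Euclidean norm of a row. It is *feature-wise* if $\|E\|=\|E\|_{1\to2}$ is the largest Euclidean norm of a column.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\widehat\Sigma=X^\top X/n$. For these two norms, Theorems 1 and 2 of He et al. give mixed-integer second-order cone programs (MISOCPs) whose values satisfy

$$
\mathtt{opt}\le\mathtt{ub}\le\mathtt{opt}+\frac1{4N^2}\sum_{j=1}^d\lambda_j. \tag{2}
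$$

Their programs cut each of the $d$ eigendirections into $2N$ pieces. Their Theorem 4 adds a recovery guarantee for a population version of (1). These results leave two questions.

**(Q1)** *Can the gap in (2) be made zero by a program of the same type and of polynomial size?*

**(Q2)** *What is the largest $\rho$ that permits recovery, and does recovery persist with finitely many corrupted samples?*

**Contributions and paper organization:** **1.** Section 2.1 contains the main result, Theorem 1, which answers (Q1) positively for both norms and all rational data. The program discretizes a single scalar with $L$ bits. Its gap is at most $2^{-L}\lambda_1$ under the natural scaling, and becomes zero after polynomially many bits. Proposition 2 then reduces the number of binary variables to a conditionally optimal order. **2.** Section 2.2 gives an exact mixed-integer semidefinite program (MISDP) for all real data, with dimensions depending only on $n,d,k$. **3.** Section 3 answers (Q2) up to absolute constants. Section 4 concludes, and the proofs are in the appendices.

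**Notation:** Inequalities between vectors are entrywise, $w_+$ is the entrywise positive part, and $\mathbf 1$ is the all-ones vector. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $D_s$ for the diagonal matrix with diagonal $s$, and $\lesssim$ for an inequality up to an absolute constant.

### 1.1 Literature Review

**MIPs for sparse PCA.** Without perturbations, exact MISDPs are due to Gally and Pfetsch (2016), Bertsimas et al. (2022) and Li and Xie (2020). Li and Xie also approximate the problem by a mixed-integer linear program (MILP) through a binary expansion of an eigenvalue, a device that we borrow. Dey et al. (2022) use piecewise linear bounds of the kind behind (2). Cifuentes and Li (2026) and Hou et al. (2026) develop semidefinite relaxations for sparse quadratic problems, and Vävinggren et al. (2026) study a different robust model that perturbs the latent variables. *For problem (1), we know of no earlier exact mixed-integer convex formulation of polynomial size.*

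**Trust-region and moment methods.** Once signs and supports are fixed, (1) leads to local, possibly nonglobal, optimizers of a quadratic on a sphere. Martínez (1994) characterized such points, Wang and Xia (2020) proved that the nonglobal ones are nondegenerate, and Bienstock and Michalka (2014) used them in enumeration algorithms. Our Lemma 1 is a quantitative analogue of this nondegeneracy for approximate solutions. We use moment variables in the sense of Lasserre (2001). Imposing optimality conditions to make a moment relaxation exact is an idea of Nie et al. (2006). *Here we obtain exactness at polynomial size, without genericity assumptions, and in Theorem 1 with second-order cones only.*

**Statistical results for sparse PCA.** Vu and Lei (2013) give minimax rates without perturbations. Awasthi et al. (2020) treat entrywise perturbations of $\ell_1$-sparse components, with squared error linear in the perturbation size. Novikov (2023) and Del Pia and Zhou (2025) analyze efficient algorithms under adversarial perturbations. *Our bound concerns the solution of (1) itself, and its squared error is quadratic in the perturbation size for $k$-sparse spikes.*

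## 2 Mixed-Integer Convex Programs

He et al. (2024, Propositions 1, 2 and 4) solve the inner problem in (1). In the sample-wise and feature-wise cases, respectively,

$$
f(v)=\frac1n\sum_{i=1}^n\big(|(Xv)_i|-\rho\big)_+^2,\qquad f(v)=\frac1n\big(\|Xv\|-\rho\|v\|_1\big)_+^2. \tag{3}
$$

We assume throughout this section that $\mathtt{opt}>0$. This is easy to test. In the first case, it means that some $k$ entries of a row of $X$ have norm above $\rho$. In the second, it means that some column has norm above $\rho$.

Fixing signs and then applying the usual semidefinite lifting does not solve (1). For a single sample $x$ and $k=d$, the relevant quadratic is $(\langle x,v\rangle-\rho)^2$. The lifting returns its global maximum $(\|x\|+\rho)^2$, whereas $\mathtt{opt}$ is the local maximum $(\|x\|-\rho)^2$.

We first put both problems in one form. Fix $\omega\ge\|X\|_{\rm op}$, and set $\bar\rho=\rho/\omega$ and $t=\sqrt{n\,\mathtt{opt}}/\omega$. Define $B\in\mathbb R^{m\times q}$ as follows.

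| Perturbation | $B$ | $(m,q)$ | Sparsity condition |
|---|---|---|---|
| sample-wise | $\omega^{-1}[X;\,-X]$ | $(2n,d)$ | $\mathbf 1^\top z\le k$ |
| feature-wise | $\omega^{-1}[X^\top;\,-X^\top]$ | $(2d,n)$ | $\mathbf 1^\top s\le k,\ z=\mathbf 1$ |

A *pattern* is a pair $(s,z)\in\{0,1\}^m\times\{0,1\}^q$ that satisfies the sparsity condition, $\mathbf 1^\top s\ge1$, and $s_i+s_{i+m/2}\le1$ for $i\le m/2$. Let $\mathcal Z$ be the set of patterns. For each pattern put

$$
A=D_sBD_z,\qquad G=AA^\top,\qquad \mathcal C_s=\{p\ge0: p=D_sp\}.
$$

Then $0\preceq G\preceq I$ and $\operatorname{rank}G\le k$. The *score* of a unit vector $p\in\mathcal C_s$ is $\|A^\top p\|-\bar\rho s^\top p$. If the score is positive, define $v(p)\in\mathcal V_k$ by $v(p)=A^\top p/\|A^\top p\|$ in the sample-wise case, and by $v(p)_j=p_j-p_{j+d}$ in the feature-wise case.

Fix a robust component $v^\star$. In the two cases, respectively, let

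$$
r^\star=(Bv^\star-\bar\rho\mathbf 1)_+,\qquad r^\star=t\,[v^\star;\,-v^\star]_+.
$$

In both cases $\|r^\star\|=t$. In the *pattern of $v^\star$*, the vector $s$ indicates the support of $r^\star$, and in the sample-wise case $z$ indicates the support of $v^\star$. The *margin* $\eta^\star>0$ is the smallest nonzero entry of $r^\star$.

**Proposition 1.**

*(a) The largest score over all patterns is $t$. If $p$ has score $t$, then $v(p)$ is a robust component.*

*(b) For the pattern of $v^\star$, put $\mu^\star=t^2+\bar\rho s^\top r^\star$ and $u^\star=r^\star+\bar\rho s$. Then $Gr^\star=\mu^\star u^\star$, $0<\mu^\star<1$ and $\|u^\star\|\le1$.*

*(c) For any pattern, let $r\in\mathcal C_s$ and $\mu\in\mathbb R$, and put $u=r+\bar\rho s$ and $h=\mu-\bar\rho s^\top r$. If $h>0$, $r\ne0$ and $r^\top Gr\ge\mu r^\top u$, then $r/\|r\|$ has score at least $\sqrt h$. Moreover, $Gr\ge\mu u$ always implies $h\le t^2$.*

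The proof is in Appendix A.1. Part (a) is a form of the duality between $\ell_1$ penalties and soft thresholding used by Journée et al. (2010). Parts (b) and (c) give

$$
t^2=\max\big\{\mu-\bar\rho\mathbf 1^\top r\ :\ (s,z)\in\mathcal Z,\ r\in\mathcal C_s,\ Gr=\mu(r+\bar\rho s)\big\}. \tag{4}
$$

There is no unit-norm constraint in (4). For a fixed pattern, its only nonlinearity is multiplication by the scalar $\mu$.

The programs below contain products of a binary variable $b$ with an affine expression $e$. Each stands for a new variable $w$ with $|w|\le b$ and $|w-e|\le1-b$ (McCormick, 1976). These linear constraints say exactly that $w=be$ and $|e|\le1$. Products with $A$, $A^\top$ and $G$ are expanded one factor at a time.

### 2.1 An exact second-order cone formulation

Write $\mu=a+c$, where $a$ has $L$ binary digits and $0\le c\le2^{-L}$. The variables $c_j\in\mathbb R$ and $r_j,u_j\in\mathbb R^m$ below represent $c^j$, $c^jr$ and $c^ju$. Given $L\ge1$, $\epsilon=2^{-L}$ and $\eta\ge0$, define

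$$
\mathtt{ub}(L,\eta):=\frac{\omega^2}{n}\max\ \big(a+c_1-\bar\rho\mathbf 1^\top r_0\big) \tag{5}
$$

subject to

$$
(s,z)\in\mathcal Z,\quad b\in\{0,1\}^L,\quad a=\sum_{\ell=1}^L2^{-\ell}b_\ell,\quad c_0=1,\quad 0\le c_1\le\epsilon, \tag{5a}
$$

$$
u_j=r_j+\bar\rho c_js,\qquad u_{j+1}=Gr_j-au_j\qquad(j=0,1,2), \tag{5b}
$$

$$
\eta s\le r_0\le s,\qquad 0\le u_1\le\epsilon u_0, \tag{5c}
$$

$$
\|u_0\|\le1,\qquad \epsilon\begin{pmatrix}1&c_1\\c_1&c_2\end{pmatrix}\pm\begin{pmatrix}u_{1,i}&u_{2,i}\\u_{2,i}&u_{3,i}\end{pmatrix}\succeq0\quad(i=1,\dots,m). \tag{5d}
$$

A $2\times2$ semidefinite constraint is a second-order cone constraint. Hence (5) is a MISOCP with $O(mL+q)$ variables and constraints. It has $2n+d+L$ binary variables in the sample-wise case and $2d+L$ in the feature-wise case.

**Theorem 1.** *For either type of perturbation, the following hold.*

**1. Geometric convergence.** *For every $L\ge1$ and $0\le\eta\le\eta^\star$,*

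$$
\mathtt{opt}\le\mathtt{ub}(L,\eta)\le\mathtt{opt}+2^{-L}\omega^2/n.
$$

*The same bounds hold for the MILP obtained by deleting (5d).*

**2. Exactness.** *If $0<\eta\le\eta^\star$ and $L\ge13\log_2\frac4{\eta\bar\rho}$, then*

$$
\mathtt{ub}(L,\eta)=\mathtt{opt},
$$

*and $v(r_0/\|r_0\|)$ is a robust component for every optimal solution of (5).*

**3. Polynomial size.** *If $X$ and $\rho$ are integral, then $\eta^\star\ge(2\omega)^{-6k^2}$. Take $\omega$ to be the least power of two with $\omega\ge\|X\|_F$, and set*

$$
\eta=(2\omega)^{-6k^2},\qquad L=104k^2\log_2(2\omega).
$$

*Then (5) is an exact reformulation of (1), has rational coefficients, and can be constructed in polynomial time.*

The proof is in Appendix A.2. Its main step shows that, near any optimal point with positive margin, the objective of (4) is concave as a function of $\mu$. The cones in (5d) are strong enough to capture this concavity, so relaxing the products with $c$ gains nothing. Rational data reduce to integral data by scaling.

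**Remark 1.** With $\omega=\|X\|_{\rm op}$, $\eta=0$ and $L=\lceil2\log_2(2N)\rceil$, part 1 gives the gap $\lambda_1/(4N^2)$. This already replaces the trace in (2) by the largest eigenvalue. Exactness does require nonlinear constraints. For $X=(1,1)$, $k=2$ and $\rho=1$, the sample-wise optimum $(\sqrt2-1)^2$ is irrational, so it is not the value of a rational MILP. The transposed data give a feature-wise example.

In the sample-wise case, (5) uses $2n$ binary variables that the program behind (2) does not need. They can be removed at the cost of polynomially many continuous variables. Call a family of mixed-binary programs for integral data *enumerable* if, for each binary assignment, one can compute in polynomial time a number between the value of the remaining convex program and $\mathtt{opt}+1/n$.

**Proposition 2.** *For integral data and either type of perturbation:*

*(a) There is an enumerable family of exact MISOCPs, constructible in polynomial time, with $O(k\log(2nd))$ binary variables.*

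*(b) Under the Exponential Time Hypothesis, no enumerable family that is constructible in polynomial time and has value at least $\mathtt{opt}$ uses only $\varphi(k)+o(k)\log(nd)$ binary variables, for any computable $\varphi$.*

The proof is in Appendix A.3.

### 2.2 An exact semidefinite formulation for real data

For real data the margin can be arbitrarily small. Larger semidefinite blocks remove all dependence on it. Let $K=3k+3$. For $0\le\ell\le2K-2$, take variables $c_\ell\in\mathbb R$, $r_\ell\in\mathbb R^m$, $y_\ell\in\mathbb R^q$ and $Y_\ell\in\mathbb R^{q\times q}$.

**Theorem 2.** *For all real data and either type of perturbation,*

$$
\begin{aligned}
\mathtt{opt}=\frac{\omega^2}n\max\quad&c_1-\bar\rho\mathbf 1^\top r_0\\
\text{s.t.}\quad&(s,z)\in\mathcal Z,\quad c_0=1,\\
&c_\ell=\operatorname{tr}Y_\ell,\quad r_\ell=Ay_\ell-\bar\rho c_\ell s&&(\ell\le2K-2),\\
&y_{\ell+1}=A^\top r_\ell,\quad Y_{\ell+1}=A^\top(AY_\ell-\bar\rho sy_\ell^\top)&&(\ell<2K-2),\\
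&(c_{j+l})_{j,l=0}^{K-1}\succeq0,\quad(r_{j+l,i})_{j,l=0}^{K-1}\succeq0&&(i\le m).
\end{aligned}\tag{6}
$$

*This MISDP has $2n+d$ binary variables in the sample-wise case and $2d$ in the feature-wise case. It has $O(k(n+d)^2)$ continuous variables.*

The proof in Appendix A.4 also extracts a robust component from any optimal solution.

## 3 Statistical Results

This section concerns feature-wise perturbations.

**Assumption 1.** *The rows of $X$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=I+\lambda v_*v_*^\top$, $\lambda>0$ and $v_*\in\mathcal V_k$. We observe $\widetilde X=X+E_0$, where $\|E_0\|_{1\to2}\le\rho_0$ and $E_0$ may depend on $X$ and $v_*$.*

**Theorem 3.** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $\ell=\log(ed/k)$ and $n\ge Ck\ell$. With probability at least $1-2e^{-k\ell}$, every robust component $\widehat v$ of $\widetilde X$ satisfies*

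$$
1-\langle\widehat v,v_*\rangle^2\le C\,\frac{1+\lambda}{\lambda^2}\,\frac kn\,(\rho^2+\rho_0^2+\ell).
$$

The proof, in Appendix B.1, adapts the standard comparison of objective values used by Vu and Lei (2013).

**Comparison with existing statistical results.** He et al. (2024, Theorem 4) study a maximizer $\widehat v$ of the population objective

$$
\sqrt{v^\top\Sigma v}-\frac\rho{\sqrt n}\|v\|_1,\qquad v\in\mathcal V_k. \tag{7}
$$

They state that $|\langle\widehat v,v_*\rangle|\ge1-\delta$ when $\rho\le c\,\delta\lambda\sqrt{n/k}$. The sharp order of this radius is

$$
\rho_\delta:=\sqrt\delta\,\frac{\lambda}{\sqrt{1+\lambda}}\sqrt{\frac nk}.
$$

**Theorem 4.** *Let $\widehat v$ be any maximizer of (7), and let $0<\delta<1$.*

**1.** *If $\rho\le c\rho_\delta$, for a suitable absolute constant $c>0$, then $|\langle\widehat v,v_*\rangle|\ge1-\delta$.*

**2.** *For each $k\ge2$ there is a $v_*\in\mathcal V_k$ such that $|\langle\widehat v,v_*\rangle|<1-\delta$ whenever $\delta\le1/200$ and $\rho\ge30\rho_\delta$.*

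The proof is in Appendix B.2. For bounded $\lambda$, part 1 improves the factor $\delta$ to $\sqrt\delta$. Part 2 shows that the constant in the earlier statement must depend on $\lambda$ when $\lambda$ is large.

## 4 Summary and Future Directions

Both versions of sparse PCA-NOAP have exact mixed-integer conic formulations of polynomial size. Second-order cones suffice for rational data, and semidefinite blocks of order $3k+3$ suffice for real data.

These guarantees concern exact arithmetic, and we have not tested the programs numerically. It would be useful to know how many bits typical data require and how to strengthen the continuous relaxations. We also leave open whether an exact MISOCP can have dimensions polynomial in $n$ and $d$ alone.

## References

- P. Awasthi, X. Chen and A. Vijayaraghavan (2020). Estimating principal components under adversarial perturbations. *COLT*.
- D. Bertsimas, R. Cory-Wright and J. Pauphilet (2022). Solving large-scale sparse PCA to certifiable (near) optimality. *JMLR* 23.
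- D. Bienstock and A. Michalka (2014). Polynomial solvability of variants of the trust-region subproblem. *SODA*.
- J. Chen, X. Huang, I. Kanj and G. Xia (2006). Strong computational lower bounds via parameterized complexity. *JCSS* 72.
- D. Cifuentes and Z. Li (2026). Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- A. Del Pia and D. Zhou (2025). A randomized algorithm for sparse PCA based on the basic SDP relaxation. arXiv:2507.09148.
- S. Dey, R. Mazumder and G. Wang (2022). Using $\ell_1$-relaxation and integer programming to obtain dual bounds for sparse PCA. *Oper. Res.* 70.
- T. Gally and M. Pfetsch (2016). Computing restricted isometry constants via mixed-integer semidefinite programming. Preprint.
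- Y. He, G. Wang and Y. Yang (2024). Sparse principal component analysis with non-oblivious adversarial perturbations. arXiv:2411.05332.
- D. Hou, T. Nguyen, K.-C. Toh and G. Wang (2026). Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894.
- M. Journée, Y. Nesterov, P. Richtárik and R. Sepulchre (2010). Generalized power method for sparse principal component analysis. *JMLR* 11.
- J. Lasserre (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11.
- Y. Li and W. Xie (2020). Exact and approximation algorithms for sparse PCA. arXiv:2008.12438.
- M. Magdon-Ismail (2017). NP-hardness and inapproximability of sparse PCA. *Inform. Process. Lett.* 126.
- J. Martínez (1994). Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM J. Optim.* 4.
- G. McCormick (1976). Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* 10.
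- J. Nie, J. Demmel and B. Sturmfels (2006). Minimizing polynomials via sum of squares over the gradient ideal. *Math. Program.* 106.
- G. Novikov (2023). Sparse PCA beyond covariance thresholding. *COLT*.
- L. Valiant (1982). Reducibility by algebraic projections. *Enseign. Math.* 28.
- D. Vävinggren, F. Bach, A. Teixeira, D. Zachariah and A. Ribeiro (2026). A robust optimization approach to sparse principal component analysis. arXiv:2606.03553.
- V. Vu and J. Lei (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.
- J. Wang and Y. Xia (2020). Closing the gap between necessary and sufficient conditions for local nonglobal minimizer of trust region subproblem. *SIAM J. Optim.* 30.

## A Proofs in Section 2

### A.1 Proof of Proposition 1

**(a)** In the feature-wise case, $v\mapsto p=[v;-v]_+$ is a bijection from $\mathcal V_k$ to the unit vectors that lie in some $\mathcal C_s$. The score of $p$ is $(\|Xv\|-\rho\|v\|_1)/\omega$, so the claim follows from (3).

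In the sample-wise case, (3) gives $\sqrt{nf(v)}/\omega=\|(Bv-\bar\rho\mathbf 1)_+\|$. If $p$ has positive score and $v=v(p)$, then

$$
t\ge\|(Bv-\bar\rho\mathbf 1)_+\|\ge p^\top(Bv-\bar\rho\mathbf 1)=\|A^\top p\|-\bar\rho s^\top p.
$$

Thus no score exceeds $t$, and score $t$ makes $v(p)$ optimal. For the pattern of $v^\star$, the score of $p=r^\star/t$ is at least $p^\top(Bv^\star-\bar\rho\mathbf 1)=t$.

**(b)** The vector $p=r^\star/t$ maximizes the score and lies in the relative interior of $\mathcal C_s$. Put $\sigma=\sqrt{p^\top Gp}=t+\bar\rho s^\top p\in(t,1]$. The Lagrange condition makes $Gp/\sigma-\bar\rho s$ a multiple of $p$. Taking the inner product with $p$ shows that the multiple is $t$.

Hence $u^\star=Gp/\sigma$, $\mu^\star=t\sigma\in(0,1)$ and $Gr^\star=\mu^\star u^\star$. Since $G^2\preceq G$, we have $\|u^\star\|\le1$.

**(c)** Put $\beta=\bar\rho s^\top r$. By Cauchy–Schwarz,

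$$
\|A^\top r\|^2\ge\mu r^\top u=(h+\beta)(\|r\|^2+\beta)\ge(\sqrt h\,\|r\|+\beta)^2.
$$

This proves the first claim. For the second, we may assume $h>0$. Then $\mu>0$ and $Gr\ge\mu\bar\rho s$, so $r\ne0$. Multiplying $Gr\ge\mu u$ by $r^\top$ and applying the first claim and (a) gives $h\le t^2$. ∎

### A.2 Proof of Theorem 1

We begin with the curvature estimate. Within the lemma, all vectors and matrices are restricted to the support of $s$.

**Lemma 1.** *Fix a pattern and $\eta>0$. Put $\kappa=\eta\bar\rho$, $\gamma=2^{-7}\kappa^5$ and $\epsilon_0=2^{-26}\kappa^{13}$. Let $r\ge\eta s$, $u=r+\bar\rho s$ and $\beta=\bar\rho s^\top r$. Suppose that*

$$
\|u\|\le1,\qquad\mu\ge t^2+\beta,\qquad\|Gr-\mu u\|\le\epsilon_0.
$$

*Then $H=G-\mu I$ has the following properties.*

*(a) $\|Hw\|\ge\gamma\|w\|$ for all $w$.*

*(b) If $\|Hw-u\|\le2^{-17}\kappa^7$, then $r^\top w>0$.*

**Proof.** Put $R=\|r\|$, $\tau=\sqrt{\mu-\beta}\ge t$ and $e=Gr-\mu u$. The hypotheses give

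$$
\eta\le R\le1,\qquad\bar\rho\|s\|\le1,\qquad\kappa\le\beta\le\min\{R,\mu\},\qquad Hr=\mu\bar\rho s+e.
$$

Let $w\perp s$ with $\|w\|\le\eta$. Then $p=r+w\in\mathcal C_s$ and $\bar\rho s^\top p=\beta$. Proposition 1(a) gives $p^\top Gp\le(\tau\|p\|+\beta)^2$, which rearranges to

$$
p^\top Hp\le\mu\beta-\beta(\|p\|-\tau)^2.
$$

On the other hand, $p^\top Hp=\mu\beta+e^\top(r+2w)+w^\top Hw$. Therefore

$$
-w^\top Hw\ge\beta(\|r+w\|-\tau)^2-\epsilon_0\|r+2w\|. \tag{8}
$$

Taking $w=0$ gives

$$
|R-\tau|\le\sqrt{\epsilon_0/\kappa}=2^{-13}\kappa^6. \tag{9}
$$

Now let $w\perp s$ be a unit vector, with its sign chosen so that $\alpha=r^\top w/R\ge0$. Bessel's inequality and $s^\top r\ge R$ give

$$
1-\alpha^2\ge\frac{(s^\top r)^2}{\|s\|^2R^2}\ge\bar\rho^2.
$$

Hence $\|r+\eta w\|^2-(R+\eta\alpha)^2=\eta^2(1-\alpha^2)\ge\kappa^2$. Both $\|r+\eta w\|$ and $R+\eta\alpha$ are at most $2$, so by (9),

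$$
\|r+\eta w\|\ge R+\eta\alpha+\kappa^2/4\ge\tau+\eta\alpha+\kappa^2/8.
$$

Applying (8) to $\eta w$ yields

$$
-\eta^2w^\top Hw\ge\beta\eta^2\alpha^2+\kappa^5/64-3\epsilon_0\ge\beta\eta^2\alpha^2+\gamma.
$$

Since $\eta\le1$, we conclude that

$$
-w^\top Hw\ge\frac\beta{R^2}(r^\top w)^2+\gamma\|w\|^2\qquad\text{for all }w\perp s. \tag{10}
$$

Also $r^\top Hr\ge\kappa^2-\epsilon_0\ge\gamma R^2$. By the Courant–Fischer theorem, the largest eigenvalue of $H$ is at least $\gamma$ and all others are at most $-\gamma$. This proves (a).

For (b), write $Hw=u+\zeta$ and $\theta=\bar\rho s^\top w$. Part (a) gives $\|w\|\le2/\gamma$. Computing $r^\top Hw$ in two ways gives

$$
\mu\theta+e^\top w=R^2+\beta+r^\top\zeta.
$$

Since $\mu=\tau^2+\beta\ge\kappa$ and $R+\tau\le3$, inequality (9) implies

$$
|\theta-1|\le\kappa^{-1}\big(3\cdot2^{-13}\kappa^6+2^{-17}\kappa^7+2^{-18}\kappa^8\big)\le\gamma/16.
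$$

Put $w'=(\theta/\beta)r-w$ and $g=r^\top w'$. Then $w'\perp s$, and

$$
-w'^\top Hw'=g+w'^\top(\zeta-\theta e/\beta)\le g+\gamma\|w'\|/16. \tag{11}
$$

Suppose that $r^\top w\le0$. Then $g\ge\theta R^2/\beta>0$. It follows that $\beta g^2/R^2\ge\theta g$ and $\|w'\|\ge g/R\ge\theta>1/2$. Combining (10) and (11), and using $g\le\|w'\|$, we obtain

$$
\gamma\|w'\|^2\le(1-\theta)g+\gamma\|w'\|/16\le\gamma\|w'\|/8.
$$

Thus $\|w'\|\le1/8$, a contradiction. ∎

Recall that Theorem 1 asserts geometric convergence, exactness and polynomial size. We prove them in that order.

**Step 1: geometric convergence.** Take the pattern of $v^\star$ and set

$$
a=\epsilon\lfloor\mu^\star/\epsilon\rfloor,\quad c=\mu^\star-a,\quad c_j=c^j,\quad r_j=c^jr^\star,\quad u_j=c^ju^\star.
$$

Proposition 1(b) gives (5a)–(5c) and $\|u_0\|\le1$. The matrices in (5d) equal $(\epsilon\pm cu_i^\star)(1,c)^\top(1,c)$, which are positive semidefinite. Every expression multiplied by a binary variable lies in $[-1,1]$, because $\|D_sB\|_{\rm op}\le1$ and the rows of $B$ have norm at most $1$. This point is therefore feasible, and its objective is $t^2$.

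Conversely, (5b) and (5c) imply $r_0\in\mathcal C_s$ and $Gr_0\ge au_0$. Proposition 1(c) gives $a-\bar\rho\mathbf 1^\top r_0\le t^2$. So the objective is at most $t^2+\epsilon$, even without (5d).

**Step 2: exactness.** Take any feasible point with objective $h\ge t^2$. By (5b) and (5c), all $r_j$ and $u_j$ vanish outside the support of $s$, and we restrict to that support. Put

$$
\mu=a+c_1,\qquad r=r_0,\qquad u=u_0,\qquad e=Gr-\mu u=u_1-c_1u_0.
$$

By (5a) and (5c), $-\epsilon u\le e\le\epsilon u$. The hypothesis on $L$ says that $\epsilon\le\epsilon_0$, so Lemma 1 applies. We show that $r^\top e\ge0$.

Let $M=G-aI=H+c_1I$ and $g=\bar\rho Gs$. Lemma 1(a) gives $\|M^{-1}\|_{\rm op}\le2/\gamma$, and (5b) gives

$$
Mu_j=u_{j+1}+c_jg\qquad(j=0,1,2). \tag{12}
$$

Define

$$
V=c_2-c_1^2,\qquad y=u_2-2c_1u_1+c_1^2u_0,\qquad y'=u_3-2c_1u_2+c_1^2u_1.
$$

Testing the matrices in (5d) against $(-c_1,1)$ gives $|y'_i|\le\epsilon V$ for every $i$. Hence $V\ge0$ and $\|y'\|\le\epsilon V\|s\|\le\epsilon V/\kappa$. From (12),

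$$
He=y,\qquad My=y'+Vg,\qquad M(y-Vu)=y'-Vu_1.
$$

Since $\|u_1\|\le\epsilon$, these identities imply

$$
\|He-Vu\|\le\frac2\gamma\cdot\frac{2\epsilon V}\kappa\le2^{-17}\kappa^7V.
$$

If $V=0$, then $e=0$ by Lemma 1(a). If $V>0$, then Lemma 1(b) with $w=e/V$ gives $r^\top e>0$.

In both cases $r^\top Gr\ge\mu r^\top u$. By Proposition 1(c), $r/\|r\|$ has score at least $\sqrt h\ge t$. Proposition 1(a) now shows that $h=t^2$ and that $v(r/\|r\|)$ is a robust component. Together with Step 1, this proves part 2.

**Step 3: polynomial size.** Restrict to the support of $r^\star$, with the pattern of $v^\star$. Undo the scaling by setting $\widetilde G=\omega^2G$, $\widetilde\mu=\omega^2\mu^\star$ and $\widetilde r=\omega r^\star$. The matrix $\widetilde G$ is integral, and $1\le\rho\|s\|\le\omega$.

Lemma 1(a), with $\eta=\eta^\star$ and $e=0$, shows that $\widetilde G-\widetilde\mu I$ is invertible. Proposition 1(b) gives $(\widetilde G-\widetilde\mu I)\widetilde r=\rho\widetilde\mu s$ and $\widetilde r^\top(\widetilde r+\rho s)=\widetilde\mu$. Therefore

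$$
\widetilde r+\rho s=\rho(\widetilde G-\widetilde\mu I)^{-1}\widetilde Gs,\qquad\rho^2s^\top(\widetilde G-\widetilde\mu I)^{-2}\widetilde Gs=1. \tag{13}
$$

Let $\theta_j\in(0,\omega^2]$ be the nonzero eigenvalues of $\widetilde G$, with multiplicity. The polynomial $\chi(T)=\prod_j(T-\theta_j)$ is integral, has degree at most $k$, and satisfies $\chi(\widetilde G)\widetilde G=0$. Define $\Psi$ by

$$
\chi(T)I-\chi(\widetilde G)=(TI-\widetilde G)\Psi(T).
$$

Then $\Psi$ is an integral polynomial in $T$ and $\widetilde G$, of degree less than $\deg\chi$ in $T$. It satisfies $\chi(T)(TI-\widetilde G)^{-1}\widetilde G=\Psi(T)\widetilde G$. By (13), $\widetilde\mu$ is a root of the monic integral polynomial

$$
P(T)=\chi(T)^2-\rho^2s^\top\Psi(T)^2\widetilde Gs. \tag{14}
$$

Thus $\widetilde\mu$ is an algebraic integer of degree at most $2k$.

Let $\mu'$ be any conjugate of $\widetilde\mu$, including $\widetilde\mu$ itself. It is not an eigenvalue of $\widetilde G$, because $\widetilde\mu$ is not. So it satisfies the second equation in (13), which gives $1\le\omega^4/\min_j|\mu'-\theta_j|^2$. Consequently $|\mu'-\theta_j|\le2\omega^2$ for all $j$. The normal matrix $\Psi(\mu')\widetilde G$ has nonzero eigenvalues $\theta_j\prod_{l\ne j}(\mu'-\theta_l)$. Its norm and $|\chi(\mu')|$ are therefore at most $(2\omega^2)^k$.

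For a coordinate $i$ in the support, consider the integral polynomial

$$
Q(T)=-\rho\,(\Psi(T)\widetilde Gs)_i-\rho\chi(T).
$$

By (13), $Q(\widetilde\mu)=\chi(\widetilde\mu)\widetilde r_i\ne0$. Each conjugate satisfies $|Q(\mu')|\le2\omega(2\omega^2)^k\le(2\omega)^{2k+1}$. The product of $Q(\mu')$ over all conjugates is a nonzero integer. Hence

$$
r_i^\star=\frac{|Q(\widetilde\mu)|}{\omega|\chi(\widetilde\mu)|}\ge\frac{(2\omega)^{-(2k+1)(2k-1)}}{(2\omega)^{2k+1}}\ge(2\omega)^{-6k^2}.
$$

For the stated $\eta$, we have $4/(\eta\bar\rho)\le(2\omega)^{8k^2}$, so the stated $L$ satisfies part 2. The parameters $\omega$, $\eta$ and $\epsilon$ are powers of two with polynomially bounded exponents. Thus (5) can be written down in polynomial time. ∎

### A.3 Proof of Proposition 2

**(a)** Use the parameters of Theorem 1, part 3. We show that the vector $(s,z,b)$ of Step 1 can be computed in polynomial time from the data and a string of $O(k\log(2nd))$ bits.

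In the feature-wise case, the string lists the support of $s$. In the sample-wise case, it lists the support of $z$. To encode $s$ in that case, consider the polyhedron of vectors $y$ on the support of $z$ with

$$
(By)_i\ge\bar\rho+\eta\quad\text{if }s_i=1,\qquad(By)_i\le\bar\rho\quad\text{if }s_i=0.
$$

It contains $v^\star$. By the optimality conditions, its minimum-norm point $y^0$ lies in the span of at most $k$ linearly independent active constraint normals. Thus $y^0$ is the minimum-norm solution of the corresponding equations. The string lists these equations, using an index and one bit for each. This determines $y^0$, and $s_i=1$ exactly when $(By^0)_i>\bar\rho$.

Finally, the string gives the position of $\widetilde\mu$ among the at most $2k$ real roots of (14). Bisection with Sturm sequences then computes $b$ in polynomial time. On invalid strings the decoder outputs $s=0$.

Convert this decoder, with the data fixed, into a NAND circuit of polynomial size. We use the standard linear description of circuits (Valiant, 1982). A gate with inputs $i_1,i_2$ and output $o$ becomes

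$$
o\ge1-i_1,\quad o\ge1-i_2,\quad o\le1,\quad o\le2-i_1-i_2.
$$

Binary inputs force every gate to take its correct value. Attach the circuit to (5), and declare only the input string to be binary. Every feasible point of the new program gives one of (5), and the point of Step 1 remains feasible. So the value is $\mathtt{opt}$.

Fixing the string and deleting (5d) leaves a linear program. By Theorem 1, its value is at most $\mathtt{opt}+2^{-L}\omega^2/n\le\mathtt{opt}+1/n$. Hence the family is enumerable.

**(b)** We adapt the clique reduction of Magdon-Ismail (2017). Take a graph with $d\ge4$ vertices and adjacency matrix $W$, and let $2\le k\le d$. Let $X_0$ have a row $e_i+e_j$ for each edge $ij$, and $d-\deg(i)$ rows $e_i$ for each vertex $i$. Then $X_0^\top X_0=W+dI$ and $n\le d^2$.

Put $\sigma^2=\max_{v\in\mathcal V_k}\|X_0v\|^2\le2d$. If there is a $k$-clique, then $\sigma^2=d+k-1$. Otherwise, each principal $k\times k$ submatrix $W'$ has trace zero and $\|W'\|_F^2\le k(k-1)-2$. It follows that

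$$
\lambda_{\max}(W')^2\le\tfrac{k-1}k\|W'\|_F^2\le(k-1-1/k)^2,
$$

and so $\sigma^2\le d+k-1-1/d$.

Set $X=d^4X_0$ and $\rho=1$. Both perturbation types satisfy $\|Ev\|\le d$ on $\mathcal V_k$. Hence $d^4\sigma-d\le\sqrt{n\,\mathtt{opt}}\le d^4\sigma$, and

$$
d^8\sigma^2-d^7/2\le n\,\mathtt{opt}\le d^8\sigma^2.
$$

Knowing $n\,\mathtt{opt}$ to within $1$ therefore decides whether a $k$-clique exists. Enumerating the assignments of a family as in (b) would do so in time $2^{\varphi(k)}d^{o(k)}$. Under the Exponential Time Hypothesis, no such algorithm for $k$-clique exists (Chen et al., 2006). ∎

### A.4 Proof of Theorem 2

We need a classical fact about moment sequences. A polynomial $\Pi$ *annihilates* a sequence if $\Pi(\mathsf S)$ maps it to zero, where $\mathsf S$ is the forward shift.

**Lemma 2.** *Suppose that a monic polynomial $\Pi$ of degree at most $K$ annihilates $(a_\ell)_{\ell\ge0}$, and that $(a_{j+l})_{j,l=0}^{K-1}\succeq0$. Then $a_\ell=\sum_\mu\alpha_\mu\mu^\ell$, where $\mu$ ranges over the distinct real roots of $\Pi$ and $\alpha_\mu\ge0$.*

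**Proof.** The linear functional $\Lambda(T^\ell)=a_\ell$ vanishes on multiples of $\Pi$. Reduction modulo $\Pi$ shows that $\Lambda(\phi^2)\ge0$ for every real polynomial $\phi$. The null space of the form $\langle\phi,\phi'\rangle=\Lambda(\phi\phi')$ is an ideal containing $\Pi$. On the finite-dimensional quotient, multiplication by $T$ is a self-adjoint operator $J$ with $\Pi(J)=0$. Apply the spectral theorem to $a_\ell=\langle1,J^\ell1\rangle$. ∎

Recall that Theorem 2 asserts that the maximum in (6) is $t^2$.

**Step 1: a feasible point.** For the pattern of $v^\star$, put $y=A^\top r^\star/\mu^\star$. Proposition 1(b) gives $Ay=u^\star$ and $\|y\|^2=r^{\star\top}u^\star/\mu^\star=1$. Set

$$
(c_\ell,r_\ell,y_\ell,Y_\ell)=(\mu^\star)^\ell\,(1,r^\star,y,yy^\top).
$$

This satisfies (6) and has objective $t^2$. The linearization bounds hold as in Appendix A.2, since $AY_\ell-\bar\rho sy_\ell^\top=(\mu^\star)^\ell r^\star y^\top$.

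**Step 2: a short recurrence.** Take any feasible point and extend it to all $\ell\ge0$ by the equations in (6). With $C=A^\top A$ and $g=\bar\rho A^\top s$, the sequences satisfy

$$
(\mathsf S-C)y=-gc,\qquad(\mathsf S-C)Y=-gy^\top.
$$

The matrix $C$ is symmetric of rank at most $k$, so its minimal polynomial $\chi$ has degree at most $k+1$. Write $\chi(T)I=\Psi(T)(TI-C)$ and $\psi(T)=\Psi(T)g$. The entries of $\psi$ have degree less than $\deg\chi$. Apply $\Psi(\mathsf S)$ to both equations and take the trace of the second. This gives

$$
\chi(\mathsf S)y=-\psi(\mathsf S)c,\qquad\chi(\mathsf S)c=-\psi(\mathsf S)^\top y.
$$

Thus $\chi^2-\psi^\top\psi$ annihilates $c$. The monic polynomial $\Pi=\chi\cdot(\chi^2-\psi^\top\psi)$ has degree at most $K$ and annihilates $c$, $y$ and $r$.

**Step 3: decomposition.** Lemma 2 gives

$$
c_\ell=\sum_\mu\alpha_\mu\mu^\ell,\qquad r_\ell=\sum_\mu r^{(\mu)}\mu^\ell,
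$$

with $\alpha_\mu\ge0$, $r^{(\mu)}\ge0$ and $\sum_\mu\alpha_\mu=1$. The constraints imply $r_\ell=D_sr_\ell$ and $Gr_\ell=r_{\ell+1}+\bar\rho c_{\ell+1}s$. The sequences $(\mu^\ell)_{\ell\ge0}$ are linearly independent, so

$$
r^{(\mu)}\in\mathcal C_s,\qquad Gr^{(\mu)}=\mu\big(r^{(\mu)}+\bar\rho\alpha_\mu s\big).
$$

If $\alpha_\mu>0$, Proposition 1(c) applied to $r^{(\mu)}/\alpha_\mu$ gives

$$
\alpha_\mu\mu-\bar\rho\mathbf 1^\top r^{(\mu)}\le\alpha_\mu t^2.
$$

If $\alpha_\mu=0$, this inequality is immediate. Summing over $\mu$ shows that the objective is at most $t^2$.

At an optimal solution, each of these inequalities is tight. By Proposition 1, any $\mu$ with $\alpha_\mu>0$ then yields the robust component $v(r^{(\mu)}/\|r^{(\mu)}\|)$. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 3

Put $\sigma=\sqrt{1+\lambda}$, $\|w\|_\Sigma=\sqrt{w^\top\Sigma w}$, $\xi=12\sqrt{k\ell/n}$ and $\pi=(\rho+\rho_0)\sqrt{2k/n}$. For large $C$ we have $\xi\le1/4$. We may assume $\pi\le\sigma/2$, since otherwise the claimed bound exceeds $1$.

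The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Apply this, with $x=2\sqrt{k\ell}$, to the whitened columns of $X$ on each set $S\cup\operatorname{supp}(v_*)$ with $|S|=k$. There are at most $e^{k\ell}$ such sets. Hence, with probability at least $1-2e^{-k\ell}$,

$$
|w^\top(\widehat\Sigma-\Sigma)w'|\le\xi\|w\|_\Sigma\|w'\|_\Sigma \tag{15}
$$

whenever $w$ and $w'$ are supported on a common such set. For these vectors we also have

$$
\|E_0w\|+\rho\|w\|_1\le\sqrt n\,\pi\|w\|. \tag{16}
$$

In particular, $\|\widetilde Xv_*\|-\rho\|v_*\|_1\ge\sqrt n(\sqrt3\sigma/2-\pi)>0$. By (3), $\widehat v$ therefore maximizes $\|\widetilde Xv\|-\rho\|v\|_1$.

Choose its sign so that $c=\langle\widehat v,v_*\rangle\ge0$. Put $\Delta=\sqrt{1-c^2}$, $w=v_*-\widehat v$ and $w'=v_*+\widehat v$. Since $1-c\le\Delta^2$,

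$$
\|w\|\le\sqrt2\Delta,\quad\|w\|_\Sigma\le\sqrt2\Delta+\sqrt\lambda\Delta^2\le2\sigma\Delta,\quad\|w'\|_\Sigma\le2\sigma,\quad w^\top\Sigma w'=\lambda\Delta^2.
$$

Let $\widetilde\Sigma=\widetilde X^\top\widetilde X/n$. Optimality gives $\|\widetilde Xv_*\|-\|\widetilde X\widehat v\|\le\rho\|w\|_1$. Multiplying by $\|\widetilde Xv_*\|+\|\widetilde X\widehat v\|\lesssim\sqrt n\sigma$ and using (16), we obtain

$$
w^\top\widetilde\Sigma w'\lesssim\pi\sigma\Delta.
$$

By (15) and (16),

$$
|w^\top(\widetilde\Sigma-\widehat\Sigma)w'|\le\frac{\|Xw\|\|E_0w'\|+\|E_0w\|\|Xw'\|+\|E_0w\|\|E_0w'\|}{n}\lesssim\pi\sigma\Delta.
$$

Finally, (15) and $\sigma\sqrt\lambda\le1+\lambda$ give

$$
|w^\top(\widehat\Sigma-\Sigma)w'|\le2\xi\sigma(\sqrt2\Delta+\sqrt\lambda\Delta^2)\le5\xi\sigma\Delta+\lambda\Delta^2/2.
$$

Adding the three bounds yields $\lambda\Delta^2\lesssim(\pi+\xi)\sigma\Delta$. Thus $\Delta\lesssim(\pi+\xi)\sigma/\lambda$, which is the claim. ∎

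### B.2 Proof of Theorem 4

For part 1, repeat the deterministic part of the preceding proof with $\sqrt n\,\Sigma^{1/2}$ in place of $X$, and with $E_0=0$ and $\xi=0$. It gives $1-|\langle\widehat v,v_*\rangle|\le\Delta^2\lesssim\delta\rho^2/\rho_\delta^2$.

For part 2, let $v_*$ have $\lceil k/2\rceil$ entries equal to $2\theta$ and $\lfloor k/2\rfloor$ entries equal to $\theta>0$. Normalization gives $1/(4k)\le\theta^2\le1/k$. Suppose that $c=\langle\widehat v,v_*\rangle\ge1-\delta$, after changing the sign of $\widehat v$ if necessary. On $S=\operatorname{supp}(\widehat v)$, the Lagrange condition for (7) reads

$$
\frac{\lambda c}{\sqrt{1+\lambda c^2}}\,(v_*-c\widehat v)_S=\frac\rho{\sqrt n}\,\|\widehat v\|_1\,(g-\widehat v),\qquad g=\frac{\operatorname{sgn}(\widehat v)}{\|\widehat v\|_1}. \tag{17}
$$

The left side has norm at most $\lambda\sqrt{2\delta}/\sqrt{1+\lambda}$.

All nonzero entries of $g$ have the same absolute value. Each of the $\lfloor k/2\rfloor\ge k/3$ disjoint pairs $(2\theta,\theta)$ in $v_*$ therefore contributes at least $\theta^2/2$ to $\|g-v_*\|^2$. Hence $\|g-v_*\|\ge1/\sqrt{24}>0.2$. As $\|\widehat v-v_*\|\le\sqrt{2\delta}\le0.1$, we get $\|g-\widehat v\|\ge0.1$.

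Moreover, $\|\widehat v\|_1\ge c/(2\theta)\ge0.49\sqrt k$. The right side of (17) thus has norm at least $0.049\rho\sqrt{k/n}$. Comparing the two sides gives $\rho<30\rho_\delta$, which proves part 2. ∎
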